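\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{namedtheorem}{\theoremname}
\newcommand{\theoremname}{}
\newenvironment{named}[1]{\renewcommand{\theoremname}{#1}\begin{namedtheorem}}{\end{namedtheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\calS}{\mathcal S}
\newcommand{\PO}{\mathrm{PO}}
\newcommand{\bV}{\boldsymbol V}
\newcommand{\bL}{\boldsymbol L}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bD}{\boldsymbol D}
\newcommand{\bB}{\boldsymbol B}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bl}{\boldsymbol \ell}
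\newcommand{\bh}{\boldsymbol h}

\begin{document}

\title{Counting Pareto Optima with a Handicap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a subset of $\{0,1\}^n$ is judged by one arbitrary objective and
$d$ linear ones, whose coefficients are independent, lie in $[-1,1]$, and have
densities at most $\phi$. Moitra and O'Donnell proved that the expected number
of Pareto optima is at most $2\cdot(4\phi d)^{d(d+1)/2}\cdot n^{2d}$. We give a
short, elementary proof of the stronger bound $(7\phi n^2)^d$.

The proof couples two copies of each coefficient, one slightly lower than the
other, and judges each solution using the copies less favorable to it. This
handicap does not change the solution's probability of being Pareto optimal.
But the solutions that survive their handicaps are well separated, so the
pigeonhole principle bounds their number.
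\end{abstract}

\section{Introduction}

This paper gives a simple proof that a randomly perturbed multiobjective binary
optimization problem has few Pareto optimal solutions on average.

\subsection{Pareto optima and smoothed analysis}

When solutions are compared on several criteria, one can discard any solution
that another matches or beats on all of them. Those that remain are the
\emph{Pareto optima}. Their number controls the running time of algorithms such
as that of Nemhauser and Ullmann for Knapsack~\cite{NU69}, and it can be
exponential even with two linear criteria.

Smoothed analysis, due to Spielman and Teng~\cite{ST04}, asks whether such bad
instances persist under noise. We use the model of Beier and
V\"ocking~\cite{BV04}, in which an adversary chooses the distribution of each
coefficient subject to an upper bound $\phi$ on its density. Throughout, $n$ is
the number of variables, $d$ objectives are linear and random, and one more is
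arbitrary.

\subsection{Previous work}

For Knapsack, where $d=1$, Beier and V\"ocking~\cite{BV04} bounded the expected
number of Pareto optima by $O(\phi n^4)$ and gave instances with $\Omega(n^2)$.
Beier, R\"oglin, and V\"ocking~\cite{BRV07} obtained $O(\phi n^2)$ for all
problems with $d=1$. The first polynomial bound for every fixed $d$ is due to
R\"oglin and Teng~\cite{RT09}; its degree grows faster than $d!$.

Moitra and O'Donnell~\cite{MO12} brought the bound down to
$2\cdot(4\phi d)^{d(d+1)/2}\cdot n^{2d}$. Their proof has one algorithm that
assigns a ``testimony'' to each Pareto optimum, and a second that recovers the
optimum from its testimony while some coefficients remain hidden. They then
bound the probability of each testimony and count the testimonies.

Brunsch and R\"oglin~\cite{BR15} developed the methods of \cite{MO12,RT09}
further. They proved $O(n^{2d}\phi^d)$ for fixed $d$ when all densities are
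quasiconcave (that is, unimodal), and they also treated higher moments, integer
variables, and coefficients fixed at zero. For general densities, the best
exponent of $\phi$ that we know of in the literature is still $d(d+1)/2$. Lower
bounds appear in~\cite{BGRR14}, and R\"oglin~\cite{Rog20} surveys the area.

\subsection{Our contribution}

We prove the bound $(7\phi n^2)^d$, with no assumption on the shape of the
densities. This implies the theorem of Moitra and O'Donnell, including its
constant, and removes quasiconcavity from the bound of Brunsch and R\"oglin for
binary problems. The proof consists of a coupling of two real random variables,
one linear identity, and the pigeonhole principle. It treats all $d$ objectives
at once, with no induction, reconstruction algorithm, conditioning, or passage
to a limit.

Several of its ingredients have precedents. Shifting weights toward a solution
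so that it wins by a margin is the idea of Ta-Shma's proof~\cite{TS15} of the
Isolation Lemma~\cite{MVV87}. Friedlander~\cite{Fri26} uses such shifts for a
single Gaussian objective. Keeping one solution per grid cell is familiar from
approximate Pareto sets~\cite{PY00}, and grouping solutions by their bits in a
few coordinates is used in~\cite{BRV07,MO12,BR15}. What we believe to be new is
the use of a shift to count Pareto optima, and in particular a shift that
preserves the distribution exactly and whose occasional failures cost only a
factor of two each.

\section{Our result and approach}

\subsection{Problem definitions}

The model is that of~\cite{MO12}. Row $i$ of a matrix $A$ is denoted $A^i$ and
column $j$ is denoted $A_j$. Solutions are column vectors, so $x^j$ is the
$j$th bit of $x$. Inequalities between vectors are entrywise, and random
objects are set in bold.

\paragraph{Solutions and objectives.}
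Fix $n,d\ge1$, a set $\calS\subseteq\{0,1\}^n$ of \emph{solutions}, and an
injective function $f\colon\calS\to\R$. Given a $d\times n$ matrix $V$ of
\emph{values}, the $d+1$ objectives of $x$ are the entries of $Vx$ together
with $f(x)$. All are to be maximized.

\paragraph{Pareto optima.}
We let $\PO(V)$ be the set of $x\in\calS$ for which no other $z\in\calS$ has
both $Vz\ge Vx$ and $f(z)\ge f(x)$. Thus
\begin{equation}\label{eqn:po}
x\in\PO(V),\ \ f(z)>f(x)
\quad\Longrightarrow\quad
V^i(x-z)>0\ \text{ for some } i\in[d].
\end{equation}

\paragraph{Random values.}
The entries of $\bV$ are independent. Each lies in $[-1,1]$ and has a density
bounded by $\phi$. Note that this forces $\phi\ge1/2$.

\subsection{Our result}

\begin{named}{Main Theorem}
$\displaystyle\quad
\Ex\bigl[|\PO(\bV)|\bigr]\ \le\ (7\phi n^2)^d\ \le\
2\cdot(4\phi d)^{d(d+1)/2}\cdot n^{2d}.$
\end{named}

The second inequality is immediate. For $d=1$ it says $7\le8$, and for $d\ge2$
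we have $1\le7\phi\le4\phi d$ and $d\le d(d+1)/2$. So we need only prove the
first.

\subsection{Our approach}

\paragraph{Margins.}
If the inequality in~\eqref{eqn:po} always held with a margin $\eps$, then a
cube of side $\eps$ would contain $Vx$ for at most one Pareto optimum $x$, and
there would be at most about $(n/\eps)^d$ of them. For any \emph{one} solution
$x$ we can create such a margin: raise the values in the columns where $x^j=1$
and lower the rest. This helps $x$ against every rival at once. Each solution
needs a different shift, but linearity of expectation lets us evaluate each
solution on its own copy of $\bV$.

\paragraph{Bad columns.}
A shift by $\eps$ changes the distribution of a value, so we instead rotate the
value's quantile around a circle. This preserves the distribution, and it moves
the value far enough in the right direction except with probability
$O(\phi\eps)$. In a column where something goes wrong, we simply split the
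solutions according to their bit in that column. With $\eps$ of order
$1/(\phi n)$ we expect only $O(d)$ such columns, and $(n/\eps)^d$ becomes
$O(\phi n^2)^d$.

\section{Outline of the proof}\label{sec:outline}

Here we derive the Main Theorem from two lemmas, whose proofs occupy
Sections~\ref{sec:coupling} and~\ref{sec:separation}. If $n=1$ then
$|\calS|\le2\le(7\phi)^d$, so we assume $n\ge2$. Set
\[
\eps=\frac1{2\phi n}.
\]

\subsection{Low and high values}

\begin{named}{Coupling Lemma}
Let $\bv$ take values in $[-1,1]$ and have density at most $\phi$. There is a
pair $(\bl,\bh)$ of $[-1,1]$-valued random variables, each distributed as
$\bv$, with $\Pr[\bh-\bl<2\eps]\le1/n$.
\end{named}

Draw such a pair $(\bL^i_j,\bH^i_j)$ for each entry $\bV^i_j$, independently
for different entries, and write
\[
\bM=\tfrac12(\bH+\bL),\qquad \bD=\tfrac12(\bH-\bL).
\]
Call column $j$ \emph{bad} if some entry of $\bD_j$ is less than $\eps$, and
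let $\bB\subseteq[n]$ be the set of bad columns. The columns are independent
and each is bad with probability at most $d/n$. Therefore
\begin{equation}\label{eqn:bad}
\Ex\bigl[2^{|\bB|}\bigr]=\prod_{j=1}^n\bigl(1+\Pr[j\in\bB]\bigr)
\le(1+d/n)^n\le e^d.
\end{equation}

\subsection{Handicaps and survivors}

\begin{definition}
The \emph{handicap} of $x\in\calS$ is the matrix $\bV[x]$ with columns
\[
\bV[x]_j=\begin{cases}
\bL_j=\bM_j-\bD_j&\text{if }x^j=1,\\
\bH_j=\bM_j+\bD_j&\text{if }x^j=0.
\end{cases}
\]
We call $x$ a \emph{survivor} if $x\in\PO(\bV[x])$.
\end{definition}

For fixed $x$, the matrix $\bV[x]$ takes one prescribed member from each of the
independent pairs, so it has the same distribution as $\bV$. Hence
\begin{equation}\label{eqn:same}
\Ex\bigl[|\PO(\bV)|\bigr]
=\sum_{x\in\calS}\Pr\bigl[x\in\PO(\bV[x])\bigr]
=\Ex[\text{number of survivors}].
\end{equation}
Survivors are easier to count than Pareto optima, because of the following
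fact. It holds for every outcome of $(\bL,\bH)$.

\begin{named}{Separation Lemma}
If two distinct survivors $x,z$ agree on all coordinates in $\bB$, then
$\|\bM x-\bM z\|_\infty>\eps$.
\end{named}

\subsection{Proof of the Main Theorem}

Fix an outcome of $(\bL,\bH)$. For $x\in\{0,1\}^n$, the number $\bM^ix$ lies
between the sum of the negative entries of $\bM^i$ and the sum of its positive
entries. These two sums differ by at most $n$. So the points $\bM x$ all lie in
one cube of side $n$, which we partition into
\[
\lceil n/\eps\rceil^d=\lceil2\phi n^2\rceil^d
\]
cells of side at most $\eps$. By the Separation Lemma, a survivor $x$ is
determined by its bits in $\bB$ and the cell containing $\bM x$. There are
therefore at most $2^{|\bB|}\lceil2\phi n^2\rceil^d$ survivors. Taking
expectations and using \eqref{eqn:same} and~\eqref{eqn:bad},
\[
\Ex\bigl[|\PO(\bV)|\bigr]\le\bigl(e\,\lceil2\phi n^2\rceil\bigr)^d.
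\]
Finally, $\phi n^2\ge2$ gives $\lceil2\phi n^2\rceil\le\frac52\phi n^2$, and
$\frac52e<7$. \qed

\section{The Coupling Lemma}\label{sec:coupling}

\begin{proof}[Proof of the Coupling Lemma]
The distribution function $F$ of $\bv$ is nondecreasing and $\phi$-Lipschitz,
with $F(-1)=0$ and $F(1)=1$. For $u\in[0,1)$, let $Q(u)$ be the least
$t\in[-1,1]$ with $F(t)=u$. This is the usual quantile function. It is
increasing, and for $t\in[-1,1]$ we have $Q(u)\le t$ if and only if
$u\le F(t)$. So $Q$ maps a uniform point of $[0,1)$ to a copy of $\bv$.

Let $\bu$ be uniform on $[0,1)$ and put
\[
\bl=Q(\bu),\qquad \bh=Q\bigl((\bu+\tfrac1n)\bmod1\bigr).
\]
Both arguments are uniform, so both variables are distributed as $\bv$. Except
with probability $1/n$ we have $\bu+\frac1n<1$. In that case $\bh>\bl$ and
\[
\tfrac1n=F(\bh)-F(\bl)\le\phi\cdot(\bh-\bl),
\]
which says that $\bh-\bl\ge2\eps$.
\end{proof}

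\section{The Separation Lemma}\label{sec:separation}

\begin{proof}[Proof of the Separation Lemma]
Since $f$ is injective, we may name the two survivors so that $f(z)>f(x)$.
Since $x\in\PO(\bV[x])$, by~\eqref{eqn:po} there is a row $i$ with
$\bV[x]^i(x-z)>0$. The definition of the handicap gives
$(\bM_j-\bV[x]_j)(x^j-z^j)=\bD_j$ whenever $x^j\ne z^j$, whichever of the two
bits is~$1$. Summing over $j$,
\begin{equation}\label{eqn:identity}
\bM^i(x-z)\ =\ \bV[x]^i(x-z)\ +\sum_{j\,:\,x^j\ne z^j}\bD^i_j.
\end{equation}
The sum is nonempty and involves no bad column, so it is at least $\eps$. Hence
$\bM^i(x-z)>\eps$.
\end{proof}

The proof of the Main Theorem is now complete.

\section{Zero-preserving perturbations}

We add one extension, since it takes only a few lines. Brunsch and
R\"oglin~\cite{BR15} allow the adversary to \emph{freeze} any set of entries of
$\bV$ at zero, so that different objectives can depend on different variables.
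For fixed $d$ they prove the bound $O(n^{d^3+d^2+d}\phi^d)$ for quasiconcave
densities and $O((n\phi)^{d^3+d^2+d})$ for general ones.

\begin{proposition}
Let $\phi\ge1/2$. The bound $(7\phi n^2)^d$ remains valid when some entries of
$\bV$ are frozen at zero. In this model the exponent $2d$ of $n$ is optimal for
every fixed~$d$.
\end{proposition}

\begin{proof}
Put $\bL^i_j=\bH^i_j=0$ at frozen entries, and ignore these entries when
deciding whether a column is bad. Only the estimate of the sum
in~\eqref{eqn:identity} needs another look. Frozen entries contribute $0$ to
it, and each unfrozen entry contributes at least $\eps$. At least one term is
unfrozen, because otherwise $\bV[x]^i(x-z)$ would be zero. So the sum is again
at least $\eps$.

For optimality we use the lower bound of Beier and V\"ocking~\cite{BV04}: there
are instances $(\calS_0,f_0)$ with $m$ variables and one random objective,
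whose values are uniform on $[0,1]$, that have $\Omega(m^2)$ Pareto optima in
expectation. Take $n=dm$ and $\calS=\calS_0^d$. Let row $i$ of $\bV$ be uniform
on the $i$th block of variables and frozen elsewhere. Let $f$ be the sum of
$f_0$ over the blocks, perturbed slightly to break ties.

Suppose that each block of $x$ is Pareto optimal in its own instance, and that
$z\ne x$ has $\bV z\ge\bV x$. Then $z$ has a smaller $f_0$ than $x$ on every
block where the two differ, so $f(z)<f(x)$. Thus $x\in\PO(\bV)$. The blocks are
independent, so $\Ex[|\PO(\bV)|]\ge\Omega(m^2)^d$.
\end{proof}

\section{Conclusion}

We do not know whether the exponent $2d$ is optimal for $d\ge2$ when no entries
are frozen. By the last section, any improvement would have to use the fact
that every variable has a random coefficient in every linear objective.

It would also be interesting to recover the results of~\cite{BR15} on higher
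moments and integer variables by a similar argument. Our handicap relies on
each column having a single direction that hurts $x$ against all of its rivals.
This fails if two solutions must be handicapped together, or if $x^j$ can lie
strictly between the bounds of its range.

\end{document}
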